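\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gb}{G_{\mathrm{band}}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{The Guaranteed Gain over Time-Based Rebalancing\\ for Multidimensional Portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ekren, Liu and Muhle-Karbe computed the optimal time-based rebalancing rule for small proportional transaction costs. With one risky asset, a no-trade interval divides its leading-order loss by $(12/\pi)^{1/3}$. We determine how much of this gain can be guaranteed with several assets in their diffusion model. If the diffusion matrix of the deviations from the target has rank at most $r$, an ellipsoidal no-trade region gains an explicit factor $\kappa_r$. A lower bound for all strategies with bounded portfolio weights shows that $\kappa_r$ is best possible for every $r$. The smallest gain among markets with $m$ assets exceeds $2^{1/3}$ by an amount of exact order $m^{-1/2}$. We also compute the leading-order loss of asset-by-asset no-trade bands for arbitrary correlations, provided each deviation has nonzero volatility. With optimized widths, such bands gain at least $(6/\pi)^{1/3}$ for two assets. For three assets they can lose to time-based rebalancing by an arbitrarily large factor.
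\end{abstract}

\noindent\textbf{Mathematics Subject Classification (2020):} 91G10, 93E20, 60J65.

\noindent\textbf{JEL Classification:} G11.

\noindent\textbf{Keywords:} transaction costs, time-based rebalancing, no-trade regions, multiple assets.

\section{Introduction}

An investor who pays proportional transaction costs can rebalance by the calendar, or trade only when the portfolio reaches the boundary of a no-trade region. With one risky asset, the optimal region for small costs is an explicit interval \cite{WW,JS}, and it saves a large part of the calendar's turnover \cite{Leland}. With several correlated assets, the optimal loss is described by a free boundary problem \cite{PST} and bounded from below by an infinite-dimensional linear program \cite{CRT1}. Neither has an explicit solution in general.

Ekren, Liu and Muhle-Karbe \cite{ELM} therefore study \emph{time-based} rules, which return to the frictionless target at dates fixed one trade in advance. They find the best such rule and its loss for any number of assets. For one asset, this loss exceeds the optimum by the factor $(12/\pi)^{1/3}\approx1.56$, whatever the parameters. For several assets, their comparison rests on simulations. In these, a box obtained by pasting univariate no-trade intervals beats the time-based rule even at high correlations. They leave the further study of multidimensional regions open, and mention ellipsoids as candidates.

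In this article we ask by how much the time-based rule can be improved in \emph{every} market. Call the ratio of its leading-order loss to the optimal one the \emph{gain} available in a market. We work in the model of \cite{ELM}, allow all strategies with bounded portfolio weights, and obtain three results.

First, we find the multidimensional form of the constant $(12/\pi)^{1/3}$. If the diffusion matrix of the deviations from the target has rank at most $r$, the gain is at least
\begin{equation}\label{kappa}
\kappa_r:=\left((r+2)\,\frac{\Gamma\big(\frac{r+1}{2}\big)^2}{\Gamma\big(\frac r2+1\big)^2}\right)^{1/3}.
\end{equation}
Thus $\kappa_1=(12/\pi)^{1/3}$, $\kappa_2=\pi^{1/3}$, and $\kappa_r\to2^{1/3}$. Reflection in an explicit ellipsoid secures this gain. Conversely, for every $r$ we construct markets in which the gain is arbitrarily close to $\kappa_r$.

Second, we fix the number $m$ of assets instead of the rank. The smallest gain then lies between $2^{1/3}+c/\sqrt m$ and $2^{1/3}+C/\sqrt m$, with absolute constants $c,C>0$. Both bounds need a further argument. The ellipsoid alone improves on $2^{1/3}$ only by a term of order $1/m$. In the other direction, the usual uniform estimate for embedding Euclidean space into $\ell_1^m$ \cite{FLM,Gordon} leads only to the order $m^{-1/3}$.

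Third, we compute the leading-order loss of pasted no-trade intervals, or \emph{bands}, when no deviation has zero volatility. The formula holds for all correlations and involves only mean exit times from rectangles. With two assets, optimized bands always gain at least $(6/\pi)^{1/3}$, and this is sharp. With three identical Black--Scholes assets, the best bands can be worse than the time-based rule by any factor. For an arbitrary number of assets, bands win if the correlation matrix of the deviations has condition number at most $19$. This is false with $20$ in place of $19$.

The closest earlier work is that of Cai, Rosenbaum and Tankov \cite{CRT2}. They express the cost of reflection in a smooth domain, ellipsoids included, through its stationary distribution, which is left implicit. If the \emph{number} of trades is penalized instead of their size, ellipsoids are optimal \cite{GL}, and Ando and Fukasawa \cite{AF} compute the inefficiency of equidistant dates. For proportional costs, we are not aware of an earlier sharp comparison of the time-based rule with the multidimensional optimum.

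Several of our ingredients are classical. Reflection in a ball is optimal for radially symmetric problems with a Euclidean control cost \cite{Kruk}, and our examples imitate such a cost with many assets. The lower bounds are dual arguments of shadow-price type \cite{CK}. The strategy behind the order $m^{-1/2}$ perturbs the linear partial adjustment of \cite{GP}; see \cite{BIMS} for the use of linear rules with nonquadratic costs. The formula for bands is a relative of Siegmund's duality \cite{Siegmund}. It avoids the stationary density, which in planar domains was studied by conformal mapping in \cite{HLS}.

Section~\ref{sec:model} describes the model and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} discusses examples. Appendix~\ref{app} contains the proofs.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$-norm, and $\mathbf 1$ for a vector of ones. A matrix $A$ has rows $A^i$, and $\|A\|_{2,1}:=\sum_i|A^i|$. The symbol $\preceq$ denotes the positive semidefinite order. For a process $K$, $\|K\|_t$ is the sum of the total variations of its components on $[0,t]$. Constants $c,C>0$ may change from line to line.

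\section{Model}\label{sec:model}

\subsection{Market}

We use the setting of \cite{ELM}. There is a safe asset with price one. The $m$ risky assets and a finite-dimensional state variable $Y$, with support $E$, are driven by a $d$-dimensional Brownian motion $B$:
\[
\frac{dS^i_t}{S^i_t}=\mu^i(Y_t)\,dt+\sigma^i(Y_t)\,dB_t,\qquad dY_t=\mu_Y(Y_t)\,dt+\sigma_Y(Y_t)\,dB_t .
\]

\begin{assumption}\label{ass1}
The functions $\mu,\sigma,\mu_Y,\sigma_Y$ are defined on the whole space, and are bounded with bounded continuous derivatives up to order two. The matrix $\Sigma:=\sigma\sigma^\top$ is uniformly elliptic on $E$.
\end{assumption}

\subsection{Frictionless Optimization}

An investor with risk aversion $\gamma>0$ and wealth process $V$ maximizes
\begin{equation}\label{criterion}
\E\left[\int_0^T\frac{dV_t}{V_{t-}}-\frac\gamma2\int_0^T\frac{d[V]_t}{V_{t-}^2}\right].
\end{equation}
Without costs, the optimal risky weights are $w^*=\Sigma^{-1}\mu/\gamma$. Let $\tilde\sigma$ be the diffusion coefficient of $w^*(Y)$, and put
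\[
J(w):=\operatorname{diag}(w)-ww^\top,\qquad \beta:=\tilde\sigma-J(w^*)\sigma .
\]
The matrix $\beta$ governs how the target moves away from an untraded portfolio. It is bounded and Lipschitz on $E$.

\begin{assumption}\label{ass2}
We have $0\le w^{*,i}(Y_t)<1$ and $0<\sum_iw^{*,i}(Y_t)\le1$. Moreover, $\E[\sup_{t\le T}\|\beta(Y_t)\|_{2,1}^{-2/3}]<\infty$.
\end{assumption}

A \emph{market} is a model of this kind, together with $\gamma$ and $T$, that satisfies both assumptions.

\subsection{Introducing Transaction Costs}

Trades now incur a proportional cost $\vep>0$. We describe them by their effect on the weights.

\begin{definition}
A \emph{strategy} is an adapted c\`adl\`ag process $K$ with $K_0=0$ and $\E\|K\|_T<\infty$, such that the risky weights
\[
dw_t=J(w_t)\big(\mu(Y_t)-\Sigma(Y_t)w_t\big)dt+J(w_t)\sigma(Y_t)\,dB_t+dK_t,\qquad w_0=w^*(Y_0),
\]
remain in $[-2,2]^m$.\footnote{Any larger bound that does not depend on $\vep$ gives the same results.}
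\end{definition}

The deviation $X:=w-w^*(Y)$ satisfies
\begin{equation}\label{X}
dX_t=\nu_t\,dt-\tilde\beta_t\,dB_t+dK_t,\qquad |\nu_t|\le C,\qquad |\tilde\beta_t-\beta(Y_t)|\le C|X_t| .
\end{equation}
Fees are paid from the safe account. The fractions of wealth traded, $dL$, are therefore determined by $dK_t=dL_t+\vep w_t\,d\|L\|_t$, and $dV/V_-=w^\top(\mu\,dt+\sigma\,dB)-\vep\,d\|L\|$. For small $\vep$, the first equation has a unique solution by contraction, and $d\|L\|=(1+O(\vep))\,d\|K\|$. Completing the square shows that the loss in \eqref{criterion} relative to the frictionless optimum is $(1+O(\vep))\,\vep^{2/3}\,\TC^\vep(K)$, uniformly in $K$, where
\[
\TC^\vep(K):=\vep^{-2/3}\,\E\left[\frac\gamma2\int_0^TX_t^\top\Sigma(Y_t)X_t\,dt+\vep\|K\|_T\right].
\]

By \cite[Theorem 3.4]{ELM}, the smallest limit of this total cost among the time-based rules of that paper is
\begin{equation}\label{time}
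\TC_{\rm time}=\E\int_0^T3\left(\frac{q(Y_t)\,n(Y_t)^2}{4\pi}\right)^{1/3}dt,\qquad n:=\|\beta\|_{2,1},\qquad q:=\frac\gamma2\tr(\beta^\top\Sigma\beta).
\end{equation}

\begin{definition}
The \emph{gain} of a market is $G:=\TC_{\rm time}/\TC_{\rm opt}\in(0,\infty]$, where
\[
\TC_{\rm opt}:=\limsup_{\vep\downarrow0}\ \inf_K\TC^\vep(K).
\]
\end{definition}

All our lower bounds on costs hold for the limit inferior, so the choice of the limit superior does not matter.

\section{Main Results}\label{sec:results}

The first result identifies the gain that can be guaranteed at each rank.

\begin{theorem}\label{thm:rank}
Let $\kappa_r$ be given by \eqref{kappa}.
\begin{enumerate}
\item If $1\le r\le m$ and $\operatorname{rank}\beta\le r$ on $E$, then $G\ge\kappa_r$.
\item For every $r\ge1$ and $\delta>0$, there is a market with $m\ge r$ assets, $\operatorname{rank}\beta\le r$, and $G\le\kappa_r+\delta$.
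\end{enumerate}
\end{theorem}

\begin{proof} See Sections~\ref{app:upper} and~\ref{app:dual}. \end{proof}

Let $e_r:=\Gamma(\frac r2)/(\sqrt\pi\,\Gamma(\frac{r+1}2))$ be the mean absolute value of a coordinate on the unit sphere of $\R^r$. The strategy in (i) freezes the coefficients on short time intervals and, up to negligible errors, keeps $X$ in the ellipsoid
\begin{equation}\label{ellipsoid}
\left\{\beta z:\ |z|\le\left(\frac{r(r+2)\,e_r\,n\,\vep}{4q}\right)^{1/3}\right\}.
\end{equation}
At the boundary it trades infinitesimally towards the target. It uses the same market statistics as the time-based rule.

The examples in (ii) need more assets as $\delta$ decreases. For a given number of assets, we have the following result.

\begin{theorem}\label{thm:assets}
Let $G_m$ be the infimum of $G$ over all markets with $m$ risky assets. There are absolute constants $c,C>0$ such that
\[
2^{1/3}+\frac{c}{\sqrt m}\le G_m\le2^{1/3}+\frac C{\sqrt m}\qquad\text{for all }m\ge1 .
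\]
\end{theorem}

\begin{proof} See Sections~\ref{app:perturb} and~\ref{app:random}. \end{proof}

Hence a fraction $1-2^{-1/3}\approx20.6\%$ of the loss \eqref{time} can always be saved, and no larger fraction can be promised for all markets.

We now turn to bands. Let $b=(b^1,\dots,b^m)$ be a function of the state with the smoothness and boundedness of Assumption~\ref{ass1}, whose components are positive and bounded away from zero. The \emph{band strategy} $K^{b,\vep}$ reflects each $X^i$ at $\pm\vep^{1/3}b^i(Y)$. We assume here that
\begin{equation}\label{rows}
\beta^i(Y_t)\ne0\quad\text{for all $i$, almost everywhere on }\Omega\times[0,T].
\end{equation}
For a fixed state, consider the possibly degenerate planar Brownian motion $(\beta^iB,\beta^jB)$, started at a uniformly distributed point of the rectangle $[-b^i,b^i]\times[-b^j,b^j]$. Let $\bar\tau^{ij}$ be its mean exit time from this rectangle.

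\begin{theorem}\label{thm:formula}
Under \eqref{rows},
\begin{equation}\label{bandcost}
\lim_{\vep\downarrow0}\TC^\vep(K^{b,\vep})=\E\int_0^T\left(\frac\gamma2\sum_{i,j=1}^m\Sigma^{ij}\,(\beta^i\cdot\beta^j)\,\bar\tau^{ij}+\sum_{i=1}^m\frac{|\beta^i|^2}{2b^i}\right)(Y_t)\,dt .
\end{equation}
\end{theorem}

\begin{proof} See Section~\ref{app:formula}. \end{proof}

The tracking error of a time-based rule has the same form, with every $\bar\tau^{ij}$ replaced by half the rescaled waiting time. Bands thus act like a calendar whose waiting time depends on the \emph{pair} of assets. This can destroy cancellations between the terms of the sum.

Let $\Gb$ be $\TC_{\rm time}$ divided by the infimum of \eqref{bandcost} over $b$. Let $\cC$ be the correlation matrix of the deviations, with entries $\rho_{ij}:=\beta^i\cdot\beta^j/(|\beta^i||\beta^j|)$, and set
\begin{equation}\label{c1}
c_1:=\frac{1536}{\pi^6}\sum_{j,k\ \mathrm{odd}}\frac1{j^2k^2(j^2+k^2)}=0.8434\ldots
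\end{equation}

\begin{theorem}\label{thm:bands}
Consider markets that satisfy \eqref{rows}.
\begin{enumerate}
\item If $\Sigma^{ij}\,\beta^i\cdot\beta^j\ge0$ on $E$ for all $i,j$, then $\Gb\ge(12/\pi)^{1/3}$.
\item If $m=2$, then $\Gb\ge(6/\pi)^{1/3}$. This constant is best possible.
\item For each $m\ge3$, the infimum of $\Gb$ is zero.
\item If $\cC(Y_t)$ has condition number at most $\Theta$ almost everywhere, then
\[
\Gb\ge\left(\frac{12/\pi}{c_1+(1-c_1)\Theta}\right)^{1/3}.
\]
For each $\Theta\ge1$, this is the best bound that does not depend on $m$.
\end{enumerate}
The examples for (ii)--(iv) are Black--Scholes markets with identical assets.
\end{theorem}

\begin{proof} See Section~\ref{app:bands}. \end{proof}

The bound in (iv) equals one at $\Theta=(12/\pi-c_1)/(1-c_1)\approx19.01$. Below this threshold, optimized bands always beat the time-based rule. Above it, they need not.

\section{Examples and Implications}\label{sec:examples}

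\subsection{One and Two Risky Assets}

For $m=1$, the region \eqref{ellipsoid} is the familiar interval with half-width $(3\beta\beta^\top\vep/(2\gamma\Sigma))^{1/3}$, and $\kappa_1$ is the constant of \cite{ELM}.

For $m=2$, an ellipse gains $\pi^{1/3}\approx1.46$ in every market. Under \eqref{rows}, bands gain at least $(6/\pi)^{1/3}\approx1.24$. This supports the two-asset simulations of \cite{ELM}, with one qualification. Those simulations use the univariate widths, whereas our guarantee uses widths proportional to $|\beta^i|$ with an optimized common factor.

\subsection{Many Risky Assets}

In the ten-asset example of \cite{ELM}, Theorem~\ref{thm:rank} gives $G\ge\kappa_{10}\approx1.317$, whatever the correlation matrix. Bands offer no such guarantee. To see this, let $\bar\tau(\rho)$ be the mean exit time from $[-1,1]^2$ of two standard Brownian motions with correlation $\rho$, started uniformly, and put
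\[
\psi(\rho):=3\rho\,\bar\tau(\rho).
\]

\begin{proposition}\label{prop:equi}
Consider $m\ge2$ Black--Scholes assets with a common volatility, a common pairwise correlation $\alpha\in(0,1)$, and a common Merton weight $w\in(0,1/m]$. Suppose that
\[
\lambda:=\frac{(1-mw)^2\,(1+(m-1)\alpha)}{1-\alpha}\le1 .
\]
Then $\cC$ has off-diagonal entries $\rho=-(1-\lambda)/(m-1+\lambda)$ and condition number $1/\lambda$. Equal band widths are optimal, and
\begin{equation}\label{equi}
\Gb^3=\frac{12}\pi\cdot\frac{1+(m-1)\alpha\rho}{1+(m-1)\alpha\psi(\rho)} .
\end{equation}
\end{proposition}

\begin{proof} See Section~\ref{app:bands}. \end{proof}

For instance, take three assets with $w=1/3$ and $\alpha=0.97$. Then $\rho=-1/2$, and Lemma~\ref{lem:chaos} gives $\psi(1/2)\le c_1/2+(1-c_1)/8<0.442$. Hence $\Gb^3<0.81$, so every band strategy loses to the time-based rule. The reason is that the deviations of a calendar portfolio sum to zero here, and so carry no exposure to the common factor. Separate bands break this balance. An ellipse preserves it, and gains $\pi^{1/3}$ because $\beta$ has rank two.

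The markets that make Theorems~\ref{thm:rank} and~\ref{thm:assets} sharp are of a different kind. They have stochastic expected returns and an ill-conditioned covariance matrix. We do not determine the smallest value of $G$ within the Black--Scholes class.

\appendix
\section{Proofs}\label{app}

We repeatedly use the identity
\begin{equation}\label{scale}
\inf_{s>0}\,(Ds^2+U/s)=3(DU^2/4)^{1/3},\qquad D,U\ge0 .
\end{equation}
By \eqref{time}, a rule with tracking cost $D$ and turnover $U$ thus gains the factor $(qn^2/(\pi DU^2))^{1/3}$ after rescaling.

\subsection{Proof of Theorem~\ref{thm:rank}(i)}\label{app:upper}

A \emph{template} in $\R^r$ is a stationary process $\xi_t=\xi_0+W_t+\Lambda_t$, where $W$ is a standard Brownian motion independent of $\xi_0$, of one of the following kinds:
\begin{itemize}
\item Brownian motion normally reflected in the unit ball \cite{Tanaka}, with $\xi_0$ uniform;
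\item the diffusion with $d\Lambda=\frac12\nabla\log\varrho(\xi)\,dt$ and $\xi_0\sim\varrho$, where $\varrho$ is a smooth positive density that is a multiple of the standard Gaussian density outside a compact set;
\item a rescaling $s\,\xi_{t/s^2}$ of one of these.
\end{itemize}
In each case $\xi$ is a nonanticipative function of $(\xi_0,W)$, and $\xi_0$ and $\|\Lambda\|_1$ have moments of all orders. For $A\in\R^{m\times r}$ and a positive definite $\Sigma$, define
\[
Q:=\tfrac\gamma2A^\top\Sigma A,\quad q:=\tr Q,\quad n:=\|A\|_{2,1},\quad D:=\E[\xi_0^\top Q\xi_0],\quad U:=\E\|A\Lambda\|_1 .
\]
Rescaling replaces $(D,U)$ by $(Ds^2,U/s)$.

\begin{lemma}\label{lem:transfer}
Let $r\le m$ and $\kappa>0$. Suppose that, for all such $A$ and $\Sigma$, the infimum of $DU^2$ over templates is at most $qn^2/(\pi\kappa^3)$. Then $G\ge\kappa$ in every market with $m$ assets and $\operatorname{rank}\beta\le r$.
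\end{lemma}

\begin{proof}
\emph{Step 1: Choice of Templates.} Ellipticity gives $r\le m\le d$. By Gram--Schmidt, we can write $\beta(y)=A(y)O(y)$ with Borel matrices $A(y)\in\R^{m\times r}$ and $O(y)\in\R^{r\times d}$, the latter with orthonormal rows. The quantities $q,n$ for $A(y)$ agree with those in \eqref{time}.

The pairs $(A(y),\Sigma(y))$ lie in a compact set on which $\Sigma$ is positive definite. For a fixed template, $D+U$ is continuous on this set. Fix $\delta>0$. By \eqref{scale} and compactness, there are finitely many templates, and a Borel choice of one of them for each $y$, such that
\begin{equation}\label{choice}
D+U\le\frac3\kappa\left(\frac{q(y)n(y)^2}{4\pi}\right)^{1/3}+\delta .
\end{equation}

\emph{Step 2: The Strategy.} Fix $S>0$ and rebalance to the target at the times $t_k=k(S+1)\vep^{2/3}$. On $[t_k,t_{k+1})$, use the matrices and the template attached to $Y_{t_k}$, and the clock $s=\vep^{-2/3}(t-t_k)$. The process $W_s:=-\vep^{-1/3}O(B_t-B_{t_k})$ is a Brownian motion independent of $\mathcal F_{t_k}$.

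Do not trade for $s<1$. Let $\xi_0$ be a Borel function of $W_1$ with the stationary law of the template, and drive $(\xi,\Lambda)$ by $W_{1+\cdot}-W_1$. At $s=1$ trade $\vep^{1/3}A(\xi_0-W_1)$, and afterwards trade $dK=\vep^{1/3}A\,d\Lambda_{s-1}$.

If $|X|$ reaches $1$, or the trade at $s=1$ would make $|X|\ge1$, then rebalance to the target instead and stop trading until $t_{k+1}$. A buy-and-hold portfolio without short positions has weights in $[0,1]$. So this defines a strategy.

\emph{Step 3: Its Cost.} Until trading is stopped, $X$ is the sum of the planned trades and an It\^o process with bounded coefficients. The suprema of both over the block are $O(\vep^{1/3})$ in every $L^p$. Hence the probability of stopping is smaller than any power of $\vep$, and this event contributes negligibly.

Let $\bar X$ equal $\vep^{1/3}AW_s$ for $s<1$ and $\vep^{1/3}A\xi_{s-1}$ for $s\geq1$. Before stopping, \eqref{X} gives
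\[
X_t-\bar X_t=\int_{t_k}^t\nu_u\,du-\int_{t_k}^t\big(\tilde\beta_u-\beta(Y_{t_k})\big)dB_u .
\]
The supremum of this difference is $O(\vep^{2/3})$ in $L^2$. The block, including the final rebalancing, therefore contributes at most $\vep^{2/3}\big(S\,\E[D+U]+C+o(1)\big)$ to $\TC^\vep$, uniformly in $k$. By stationarity, $C$ does not depend on $S$. Summing over the blocks and using \eqref{choice}, we get
\[
\TC_{\rm opt}\le\TC_{\rm time}/\kappa+\delta T+CT/S .
\]
Let $S\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(i)]
For the ball template, $d\Lambda=-\xi\,d\ell$, where $\ell$ increases only on the sphere. It\^o's formula for $|\xi|^2$ gives $\E\ell_1=r/2$. By rotational invariance, $U=r e_rn/2$ and $D=q/(r+2)$. Therefore, for $A\neq0$,
\begin{equation}\label{kappa2}
\frac{qn^2}{\pi DU^2}=\frac{4(r+2)}{\pi r^2e_r^2}=\kappa_r^3 ,
\end{equation}
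and Lemma~\ref{lem:transfer} applies. The optimal scale $s^3=U/(2D)$ gives \eqref{ellipsoid}.
\end{proof}

\subsection{Proof of the First Inequality in Theorem~\ref{thm:assets}}\label{app:perturb}

In this section all constants are absolute, and $\phi$ is the standard Gaussian density.

\begin{lemma}\label{lem:poly}
Every polynomial $P$ on $\R$ of degree at most four satisfies
\[
\int|(P^2\phi)'|\le2\phi(0)P(0)^2+C\int(P')^2\phi .
\]
\end{lemma}

\begin{proof}
We have $(P^2\phi)'=(2PP'-zP^2)\phi$ and $-\int\operatorname{sgn}(z)(P^2\phi)'=2\phi(0)P(0)^2$. So the left side exceeds $2\phi(0)P(0)^2$ by at most $2\int(2|PP'|-|z|P^2)^+\phi$. For $|z|\ge1$, the positive part is at most $(P')^2$.

On $[-1,1]$, let $M:=\max|P'|$. Equivalence of norms on cubic polynomials gives $M^2\le C\int(P')^2\phi$. If $|P(0)|\le2M$, the positive part is at most $6M^2$. Otherwise $|P|$ lies between $|P(0)|/2$ and $3|P(0)|/2$. The positive part is then at most $3M|P(0)|$, and it vanishes unless $|z|\le4M/|P(0)|$. In both cases its integral over $[-1,1]$ is at most $24M^2$.
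\end{proof}

We verify the hypothesis of Lemma~\ref{lem:transfer} with $r=m$ and $\kappa^3=2\exp(c/\sqrt m)$. This proves the first inequality of Theorem~\ref{thm:assets}.

We may assume $A\ne0$. Write $A^i=na_iv_i$ with unit vectors $v_i$ and weights $a_i\ge0$ that sum to one. The matrix
\[
H:=\sum_ia_iv_iv_i^\top+Q/q
\]
is positive semidefinite with trace $2$. Expectations in this section refer to a standard Gaussian vector $x\in\R^m$. Let $h_j$ be the orthonormal Hermite polynomials. Put $f_u(x):=|u|^4h_4(u\cdot x/|u|)$ and $f_0:=0$, so that $\E[f_uf_v]=(u\cdot v)^4$. For $f$ in the fourth Wiener chaos with $\E f^2=1$, define
\[
\mathcal L(f):=\sum_ia_i\,\E[ff_{v_i}],\qquad\mathcal E(f):=\E[\nabla f^\top H\nabla f].
\]
Recall that $\E|\nabla f|^2=4$.

\medskip
\emph{Step 1: There are such an $f$ and a number $t\ge1/(2\sqrt m)$ with $\mathcal L(f)\ge t/4$ and $\mathcal E(f)\le8t$.} Let $\Pi$ be the spectral projection of $H$ for the eigenvalues at most $m^{-1/2}$. Then $\Pi':=I-\Pi$ has rank $k\le2\sqrt m$.

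Suppose first that $\sum_ia_i|\Pi v_i|^2\ge1/2$. Let $g:=\sum_ia_if_{\Pi v_i}$ and $f:=g/\|g\|_{L^2}$. Keeping only the diagonal terms, and then applying the Cauchy--Schwarz and Jensen inequalities, we get
\[
\mathcal L(f)=\Big(\sum_{i,j}a_ia_j(\Pi v_i\cdot\Pi v_j)^4\Big)^{1/2}\ge\frac1{\sqrt m}\sum_ia_i|\Pi v_i|^4\ge\frac1{4\sqrt m}.
\]
Since $\nabla f$ lies in the range of $\Pi$, we have $\mathcal E(f)\le4/\sqrt m$. Take $t=m^{-1/2}$.

Otherwise $\sum_ia_i|\Pi'v_i|^2\ge1/2$. Let $g$ be the average of $f_u$ over the unit sphere in the range of $\Pi'$. Then $\|g\|_{L^2}^2=3/(k(k+2))\ge k^{-2}$ and $\E[gf_v]=\|g\|_{L^2}^2|\Pi'v|^4$. So $f:=g/\|g\|_{L^2}$ satisfies $\mathcal L(f)\ge1/(4k)$. By symmetry, $\E[\nabla f\nabla f^\top]=4\Pi'/k$, and hence $\mathcal E(f)\le8/k$. Take $t=1/k$.

\medskip
\emph{Step 2: Perturbation of the Gaussian Law.} For $\eta\in(0,1)$, consider the density
\[
\varrho:=\frac{(1-\eta f)^2\phi}{1+\eta^2}.
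\]
Let $\chi_R$ be standard smooth cut-off functions. The normalized versions of $(\chi_R(1-\eta f)^2+1/R)\phi$ define templates, and converge to $\varrho$ in $W^{1,1}$ and in second moments as $R\to\infty$. It therefore suffices to bound
\[
D=\int x^\top Qx\,\varrho,\qquad U=\frac n2\sum_ia_i\int|v_i\cdot\nabla\varrho| .
\]
The second derivatives of $f$ are orthogonal to $1$ and to $f$. Two Gaussian integrations by parts therefore give
\[
D=q+\frac{2\eta^2\,\E[\nabla f^\top Q\nabla f]}{1+\eta^2}\le q\left(1+\frac{2\eta^2\mathcal E(f)}{1+\eta^2}\right).
\]

For a unit vector $v$, write $x=zv+x'$ with $x'\perp v$, and expand $f=\sum_{j=0}^4g_j(x')h_j(z)$. The coefficient $g_j$ lies in the chaos of order $4-j$. So the $g_j$ are orthogonal, and all are centered except the constant $g_4=\E[ff_v]$. Since $h_j(0)^2\le1$ and $2h_4(0)=\sqrt{3/2}$,
\[
\E\big[(1-\eta f(x'))^2\big]\le1+\eta^2-\sqrt{3/2}\;\eta\,\E[ff_v].
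\]
Apply Lemma~\ref{lem:poly} to $P(z)=1-\eta f(zv_i+x')$, and average over $x'$ and $i$. As $\mathcal L(f)\ge0$, this yields
\[
U\le\frac n{\sqrt{2\pi}}\left(1-\frac{\eta\mathcal L(f)-C\eta^2\mathcal E(f)}{1+\eta^2}\right).
\]
With $1+u\le e^u$ and Step 1, we conclude that
\[
DU^2\le\frac{qn^2}{2\pi}\exp\left(-\frac{t\,(\eta/2-C\eta^2)}{1+\eta^2}\right).
\]
For a small absolute constant $\eta$, the exponential is at most $\exp(-c/\sqrt m)$. \qed

\subsection{Proof of Theorem~\ref{thm:rank}(ii)}\label{app:dual}

Let $A\in\R^{m\times r}$ have rank $r$. The convex body
\[
\cZ:=A^\top[-1,1]^m=\{p\in\R^r:\ p\cdot x\le|Ax|_1\text{ for all }x\in\R^r\}
\]
contains the origin in its interior. A \emph{certificate} for $A$ is a $\cZ$-valued It\^o process
\[
dp_t=u_t\,dt+\Gamma_t\,dW_t,
\]
where $W$ is an $r$-dimensional Brownian motion. We require that $(p,u,\Gamma)$ be bounded, stationary, and a nonanticipative function of $W$ and an independent initial variable, with $\E\tr\Gamma>0$ and $\E|u|^2>0$.

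\begin{lemma}\label{lem:dual}
Given a certificate for $A$ and $\delta>0$, there is a market with $m$ assets, $\operatorname{rank}\beta\le r$, and
\[
G^3\le\frac{16\,r\,\|A\|_{2,1}^2\;\E|u|^2}{\pi\,(\E\tr\Gamma)^4}+\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: The Market.} Let $\Pi$ be the orthogonal projection onto the range of $A$. For $M>0$, define a constant covariance matrix by
\[
\Sigma^{-1}:=AA^\top+M^{-1}(I-\Pi).
\]
Then $A^\top\Sigma A=I_r$. Take $\gamma=2$, $d=m$ and $\sigma=\Sigma^{1/2}$, and let $W$ consist of the first $r$ components of $B$. For $y\in\R^m$, put $y^0:=1-\sum_{i\ge1}y^i$ and $\chi(y):=y^0y^1\cdots y^m$. Start $Y$ in the open simplex and set
\[
dY_t=\chi(Y_t)A\,dW_t+J(Y_t)\sigma\,dB_t,\qquad\mu(y):=\gamma\Sigma y .
\]
The coefficients are polynomials, which we cut off outside a neighborhood of the simplex.

For each $i=0,\dots,m$, the diffusion coefficient of $Y^i$ is $Y^i$ times a function that is bounded on the simplex. So each $Y^i$ is a multiple of a stochastic exponential with bounded integrand. Hence $Y$ stays in the open simplex, and $\sup_{t\le T}1/\chi(Y_t)$ has all moments. Since $w^*(y)=y$, we have $\beta\,dB=\chi A\,dW$. Both assumptions hold, and
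\begin{equation}\label{timeex}
\TC_{\rm time}=3\left(\frac{r\|A\|_{2,1}^2}{4\pi}\right)^{1/3}\E\int_0^T\chi(Y_t)^{4/3}dt .
\end{equation}

\emph{Step 2: Lifting the Certificate.} Fix $\eta\in(0,1)$. Choose a Borel right inverse of $A^\top:[-1,1]^m\to\cZ$, extend it by zero, convolve it with an even mollifier of small support, and evaluate the result at $(1-\eta)p$. This gives a smooth map $\Phi:\R^r\to[-1,1]^m$ with $A^\top\Phi(p)=(1-\eta)p$ near $\cZ$. It does not depend on $M$.

The process $\Phi(p)$ has bounded stationary drift and diffusion coefficients $\hat u$ and $\hat\Gamma$, with $A^\top\hat u=(1-\eta)u$ and $A^\top\hat\Gamma=(1-\eta)\Gamma$. Hence
\[
\E\tr(A^\top\hat\Gamma)=(1-\eta)\,\E\tr\Gamma=:a,\qquad\E[\hat u^\top\Sigma^{-1}\hat u]\le\E|u|^2+C_\eta/M=:v .
\]

\emph{Step 3: A Bound for All Strategies.} Split $[0,T]$ into $N$ equal intervals $[t_k,t_{k+1}]$, and put $h:=(\chi(Y_{t_k})\,a/v)^{1/3}$ on the $k$th of them. On this interval, run a copy $z$ of $\Phi(p)$ at speed $h^2\vep^{-2/3}$, driven by the correspondingly rescaled increments of $W$. Its initial variable is drawn independently, on an enlarged probability space. Then $z$ takes values in $[-1,1]^m$, is stationary conditionally on $\mathcal F_{t_k}$, and satisfies
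\[
dz_t=h^2\vep^{-2/3}\hat u\,dt+h\vep^{-1/3}\hat\Gamma\,dW_t .
\]

Let $K$ be any strategy and put $\tilde X:=\vep^{-1/3}X$. Apply the product rule to the bounded process $z\cdot X$, and use \eqref{X} and $z\cdot dK\le d\|K\|$. This gives
\[
\vep^{1/3}\,\E\big[\|K\|_{t_{k+1}}-\|K\|_{t_k}\big]\ge\E\int_{t_k}^{t_{k+1}}\Big(h\chi(Y_t)\tr(A^\top\hat\Gamma)-h^2\hat u\cdot\tilde X_t-C\vep^{1/3}|\tilde X_t|\Big)dt-C\vep^{1/3},
\]
where $C$ depends on neither $K$ nor $\vep$. Add the tracking cost, and use that
\[
x^\top\Sigma x-h^2\hat u\cdot x-C\vep^{1/3}|x|\ge-\tfrac14h^4\,\hat u^\top\Sigma^{-1}\hat u-C'\vep^{1/3}\qquad\text{for all }x\in\R^m.
\]
Conditioning on $\mathcal F_{t_k}$ and summing over $k$, we find
\[
\liminf_{\vep\downarrow0}\inf_K\TC^\vep(K)\ge\sum_k\E\int_{t_k}^{t_{k+1}}\Big(h\chi(Y_{t_k})a-\tfrac14h^4v-C|\chi(Y_t)-\chi(Y_{t_k})|\Big)dt .
\]
As $N\to\infty$, the right side tends to $\frac34(a^4/v)^{1/3}\,\E\int_0^T\chi(Y_t)^{4/3}dt$. Comparison with \eqref{timeex} gives $G^3\le16r\|A\|_{2,1}^2v/(\pi a^4)$. Choose $\eta$ small and then $M$ large.
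\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(ii)]
Fix $\eta>0$. Choose unit vectors $\theta_1,\dots,\theta_m\in\R^r$ whose empirical law is so close to the uniform one that the matrix with rows $A^i=(1+\eta)\theta_i/(me_r)$ satisfies $|Ax|_1\ge|x|$ for all $x$. Then $\cZ$ contains the unit ball, and $\|A\|_{2,1}=(1+\eta)/e_r$.

Let $\xi$ be the ball template and put $p:=\frac12(3-|\xi|^2)\xi$, so that $|p|\le1$. The Jacobian of this map is $\Gamma=\frac12(3-|\xi|^2)I-\xi\xi^\top$. It annihilates $\xi$ on the sphere, so the reflection term drops out of It\^o's formula. The drift is $u=-(r+2)\xi/2$. Since $\E|\xi|^2=r/(r+2)$,
\[
\E\tr\Gamma=r,\qquad\E|u|^2=r(r+2)/4 .
\]
By \eqref{kappa2}, Lemma~\ref{lem:dual} gives a market with $G^3\le(1+\eta)^2\kappa_r^3+\eta$.
\end{proof}

\subsection{Proof of the Second Inequality in Theorem~\ref{thm:assets}}\label{app:random}

The last argument with $r=1$ and $A=\mathbf 1/m$ gives $G_m\le\kappa_1$. We may therefore assume that $m$ is large. Put $r:=\lfloor\sqrt m\rfloor$. All constants in this section are absolute. Integrals refer to the uniform probability on the unit sphere of $\R^r$, and $\nabla$ and $\Delta$ are the spherical gradient and Laplacian.

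The body $\cZ$ need not contain a large enough ball. However, a stationary certificate only requires it to be nearly round on average. We measure this by
\[
\varrho(\theta):=\max\{s:s\theta\in\cZ\}=\min\{|Ax|_1:x\cdot\theta=1\},\qquad h(\theta):=(1-\varrho(\theta))^+ .
\]

\begin{lemma}\label{lem:random}
There is a matrix $A\in\R^{m\times r}$ of rank $r$ such that
\[
\|A\|_{2,1}^2\le\frac\pi2\,r+C,\qquad\int h\le\frac Cr,\qquad\int|\nabla h|^2\le\frac Cr .
\]
\end{lemma}

\begin{proof}
Take $A^i=\sqrt{\pi/2}\,g_i/m$, with independent standard Gaussian vectors $g_i\in\R^r$. Then $N(x):=|Ax|_1-|x|$ is centered. Put $\delta:=r^{-1/2}$, so that $\sqrt{r/m}\le\delta$, and
\[
Z(x_0,t):=\sup_{|x-x_0|\le t}|N(x)-N(x_0)| .
\]
We use symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT}. The latter says that composing the terms of a Rademacher sum with $1$-Lipschitz maps that vanish at zero increases the $L^p$-norm of its supremum by at most a factor $2$. Conditionally on the $g_i$, apply it to the maps $s\mapsto|g_i\cdot x_0+s|-|g_i\cdot x_0|$. With independent signs $\epsilon_i$, this gives
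\begin{equation}\label{contraction}
\|Z(x_0,t)\|_{L^r}\le\frac{Ct}m\,\Big\|\,\big|\textstyle\sum_i\epsilon_ig_i\big|\,\Big\|_{L^r}\le Ct\sqrt{r/m}\le Ct\delta .
\end{equation}
In particular, the event $\Omega_0:=\{Z(0,1)\le1/2\}$ has probability at least $1-C\delta$. On this event $|Ax|_1\ge|x|/2$, so $A$ has rank $r$.

Fix a unit vector $\theta$. Let $S$ be the maximum of $Z(\theta,t)/t$ over the numbers $t=2^j\delta<4$ with $j\ge0$. There are fewer than $2^r$ of them, so \eqref{contraction} gives $\|S\|_{L^2}\le\|S\|_{L^r}\le C\delta$. Moreover,
\[
|N(\theta+x)-N(\theta)|\le2S\max(|x|,\delta)\qquad\text{for }|x|\le2 .
\]
Suppose that $\Omega_0$ occurs and $h(\theta)>0$. Let $\theta+x$, with $x\perp\theta$, attain the minimum defining $\varrho(\theta)$. Then $|\theta+x|<2$. Comparing with the candidate $\theta$, we obtain
\[
|x|^2/3\le|\theta+x|-1\le N(\theta)-N(\theta+x)\le2S\max(|x|,\delta).
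\]
Hence $|x|\le\delta+6S$, and
\[
h(\theta)\le-N(\theta+x)\le|N(\theta)|+2S(\delta+6S).
\]
The function $1/\varrho$ is the restriction to the sphere of the norm dual to $|A\,\cdot|_1$. Wherever this norm is differentiable, its gradient is $(\theta+x)/\varrho$, so that $\nabla\varrho=-\varrho x$. Thus $|\nabla h(\theta)|\le\delta+6S$ for almost all $\theta$.

Since $\E|N(\theta)|\le C/\sqrt m\le C/r$, Fubini's theorem shows that both $\mathbf 1_{\Omega_0}\int h$ and $\mathbf 1_{\Omega_0}\int|\nabla h|^2$ have expectation at most $C/r$. Finally, $\|A\|_{2,1}$ has mean at most $\sqrt{\pi r/2}$ and variance at most $C/m$. By the inequalities of Markov and Chebyshev, all the required properties hold together with positive probability.
\end{proof}

Take $A$ from Lemma~\ref{lem:random} and put $f(\theta):=h(\theta)\theta$. The spherical Poincar\'e inequality gives $\int h^2\le(\int h)^2+\int|\nabla h|^2/(r-1)\le C/r^2$. Therefore
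\[
\int|\nabla f|^2=\int|\nabla h|^2+(r-1)\int h^2\le C/r .
\]
The map $\theta-f(\theta)$ takes values in the convex set $\cZ$. So does its smoothing by the heat semigroup,
\[
F:=e^{t\Delta}(\theta-f)=e^{-t(r-1)}\theta-e^{t\Delta}f,\qquad t:=r^{-2}.
\]

Let $d\theta_s=(I-\theta_s\theta_s^\top)dW_s-\frac{r-1}2\theta_s\,ds$ be stationary Brownian motion on the sphere, and put $p_s:=F(\theta_s)$. Its drift is $u=\frac12\Delta F$, and $\tr\Gamma=\sum_j\nabla F^j\cdot\nabla\theta^j$. Integration by parts gives
\[
\E\tr\Gamma=(r-1)\int F\cdot\theta=(r-1)e^{-t(r-1)}\Big(1-\int h\Big)\ge r-C .
\]
In the expansion of $\int|\Delta F|^2$, the cross term is a negative multiple of $\int h\ge0$. The spectral theorem and $\lambda e^{-2t\lambda}\le1/t$ therefore yield
\[
4\,\E|u|^2\le(r-1)^2+\int|\Delta e^{t\Delta}f|^2\le r^2+\frac1t\int|\nabla f|^2\le r^2+Cr .
\]
Thus $p$ is a certificate, and Lemma~\ref{lem:dual} shows that
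\[
G_m^3\le\frac{16\,r\,(\pi r/2+C)\,(r^2+Cr)/4}{\pi(r-C)^4}\le2+\frac{C'}r .
\]
As $r=\lfloor\sqrt m\rfloor$, this completes the proof of Theorem~\ref{thm:assets}. \qed

\subsection{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

We use that the Skorokhod map on an interval is Lipschitz for the supremum norm, uniformly in the time horizon \cite{KLRS}.

\begin{lemma}\label{lem:range}
Let $W$ be a two-sided one-dimensional Brownian motion with nonzero variance, and let $\xi$ be its stationary reflection in $[-b,b]$. Put $\hat W_s:=W_0-W_{-s}$, and let $R_s$ be the range of $\hat W$ on $[0,s]$. Then
\begin{equation}\label{range}
\xi_0=\int_0^\infty\Big(1-\frac{R_s}{2b}\Big)^+d\hat W_s .
\end{equation}
If $R_s\ge2b$, every reflected path started at time $-s$ equals $\xi_0$ at time $0$.
\end{lemma}

\begin{proof}
Let $\varphi_s(x)$ be the value at time $0$ of the reflected path started from $x$ at time $-s$. Let $\tau$ be the first time at which $R=2b$. For $s<\tau$, no such path can touch both barriers. By the one-sided reflection formula, $\varphi_s(x)$ is then the point nearest to $x+\hat W_s$ in the interval
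\[
\Big[-b+\max_{[0,s]}\hat W,\ \ b+\min_{[0,s]}\hat W\Big].
\]
At $s=\tau$ this interval is a single point. Hence $\varphi_s\equiv\xi_0$ for $s\ge\tau$.

Let $M_s$ be the average of $\varphi_s$ over $[-b,b]$. Put $Z^+_s:=\max_{[0,s]}\hat W-\hat W_s$ and $Z^-_s:=\hat W_s-\min_{[0,s]}\hat W$. For $s\le\tau$,
\[
M_s=\hat W_s+\frac{(Z_s^+)^2-(Z_s^-)^2}{4b}.
\]
It\^o's formula gives $d(Z^\pm)^2=\mp2Z^\pm d\hat W+d\langle\hat W\rangle$. As $Z^++Z^-=R$, we get $dM=(1-R/(2b))\,d\hat W$. Since $M_0=0$ and $M_\tau=\xi_0$, this proves \eqref{range}.
\end{proof}

The integrand in \eqref{range} is the fraction of points $x\in[-b,b]$ for which $x+\hat W$ stays in $[-b,b]$ up to time $s$. For a fixed state, let $\xi^i$ be the stationary reflection of $\beta^iB$ in $[-b^i,b^i]$. The It\^o isometry gives
\begin{equation}\label{cov}
\E[\xi_0^i\xi_0^j]=(\beta^i\cdot\beta^j)\,\E\int_0^\infty\Big(1-\frac{R^i_s}{2b^i}\Big)^+\Big(1-\frac{R^j_s}{2b^j}\Big)^+ds=(\beta^i\cdot\beta^j)\,\bar\tau^{ij}.
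\end{equation}
This is bounded by $b^ib^j$ in absolute value. By dominated convergence, it is continuous in $(\beta,b)$ as long as the rows of $\beta$ are nonzero.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
The process $\zeta^i:=X^i/(\vep^{1/3}b^i(Y))$ solves an equation with normal reflection in $[-1,1]^m$, whose coefficients are bounded and Lipschitz in $\zeta$. Picard iteration gives a unique solution, and so a strategy for small $\vep$. By \eqref{X},
\[
d\zeta^i=-\vep^{-1/3}\frac{\beta^i}{b^i}(Y)\,dB+O(1)\,dB+O(\vep^{-1/3})\,dt+\frac{dK^i}{\vep^{1/3}b^i(Y)} .
\]
Since $\zeta^idK^i=-d\|K^i\|$, It\^o's formula for $b^i(Y)(\zeta^i)^2$ yields
\[
\vep^{1/3}\,\E\|K^i\|_T=\E\int_0^T\frac{|\beta^i|^2}{2b^i}(Y_t)\,dt+O(\vep^{1/3}).
\]

For the tracking error, fix $t>0$ and $S>0$. On $[t-S\vep^{2/3},t]$, freeze $\beta^i/b^i$ at the left endpoint and drop the two error terms. This changes the input of the Skorokhod map, and hence $\zeta_t$, by $O(\vep^{1/3})$ in $L^2$. By Lemma~\ref{lem:range}, the frozen process equals its stationary version at time $t$, unless one of its inputs has range less than $2$ on the window. By \eqref{rows}, for almost every $t$ the probability of this event vanishes as $\vep\to0$ and then $S\to\infty$. Formula \eqref{cov} now gives
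\[
\vep^{-2/3}\,\E[X_t^\top\Sigma(Y_t)X_t]\longrightarrow\E\Big[\sum_{i,j}\big(\Sigma^{ij}(\beta^i\cdot\beta^j)\bar\tau^{ij}\big)(Y_t)\Big].
\]
Bounded convergence in $t$ completes the proof.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:equi} and Theorem~\ref{thm:bands}}\label{app:bands}

\begin{lemma}\label{lem:chaos}
We have $\psi(\rho)=\sum_{k\ \mathrm{odd}}c_k\rho^k$, where $c_k\ge0$, $\sum_kc_k=1$, $\sum_kkc_k=2$, and $c_1$ is given by \eqref{c1}.
\end{lemma}

\begin{proof}
Take $b=1$ and unit variance in Lemma~\ref{lem:range}. Then $\xi_0$ is uniform on $[-1,1]$ and is an odd functional of $\hat W$. Let $c_k/3$ be the squared norm of its $k$th Wiener chaos component. Then $\sum_kc_k=1$, and $c_k=0$ for even $k$. Evaluating two $k$th order multiple integrals at Brownian motions with correlation $\rho$ multiplies their inner product by $\rho^k$. So the series follows from \eqref{cov}.

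In particular, $c_1=3\bar\tau(0)=3\int_0^\infty P(s)^2ds$, where
\[
P(s)=\sum_{j\ \mathrm{odd}}\frac8{\pi^2j^2}\,e^{-j^2\pi^2s/8}
\]
is the survival probability in $[-1,1]$ from a uniform start. This gives \eqref{c1}.

By \cite[Proposition 1.2.2]{Nualart}, $\sum_kkc_k/3$ is the expected squared norm of the Malliavin derivative of $\xi_0$. With $\tau$ and $M_s$ as in Lemma~\ref{lem:range}, we have $\xi_0=-1+\max_{[0,\tau]}\hat W=1+\min_{[0,\tau]}\hat W$. Almost surely, one of these extremes is attained at $\tau$ and exceeded immediately afterwards, and the other is attained at a unique time $\tau'<\tau$. For nearby paths, $\xi_0$ is therefore a constant plus an extremum over a fixed neighborhood of $\tau'$. Its derivative is the indicator of $[0,\tau']$.

To justify this in the Sobolev sense, note that $M_s$ is a Lipschitz functional of the path. It agrees locally with $\xi_0$ on $\{\tau<s\}$, and the squared norm of its derivative is at most $Cs$. As $s\,\mathbb P(\tau\ge s)\to0$, we have $M_s\to\xi_0$ in $\mathbb D^{1,2}$.

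Finally, $-\tau'$ is the last time before $0$ at which $\xi$ touches the boundary. By reversibility, $\E\tau'=\frac12\int_{-1}^1(1-x^2)\,dx=2/3$. Hence $\sum_kkc_k=2$.
\end{proof}

The infimum of \eqref{bandcost} can be computed pointwise. Indeed, the integrand is continuous in $b$, and bounded uniformly in the state when $b$ ranges over a compact subset of $(0,\infty)^m$. By dominated convergence, the integral of the pointwise infimum is approached by Borel widths with finitely many values. These are in turn limits, almost everywhere for the occupation measure of $Y$, of smooth widths with values in a fixed compact set.

\begin{proof}[Proof of Proposition~\ref{prop:equi}]
Here $\beta\beta^\top=J\Sigma J$ with $J=w(I-w\mathbf 1\mathbf 1^\top)$. This is a positive multiple of $I-(1-\lambda)\mathbf 1\mathbf 1^\top/m$, which gives the statements about $\cC$. The ratio $\Gb$ is unchanged when $\beta$ or $\gamma\Sigma$ is multiplied by a positive constant. So we normalize $|\beta^i|=1$ and $\frac\gamma2\Sigma=(1-\alpha)I+\alpha\mathbf 1\mathbf 1^\top$. Then $n=m$ and $q=m(1+(m-1)\alpha\rho)$.

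Let $F_{k,i}$ be the $k$th chaos component of the functional \eqref{range} with width $b^i$, all driven by one standard Brownian motion. By scaling, $\E F_{k,i}^2=c_k(b^i)^2/3$. For odd $k$ we have $\rho^k\le0$, and $\sum_{i\ne j}\E[F_{k,i}F_{k,j}]\le(m-1)\sum_i\E F_{k,i}^2$. The tracking cost therefore satisfies
\[
D=\sum_{k\ \mathrm{odd}}\Big(\sum_i\E F_{k,i}^2+\alpha\rho^k\sum_{i\ne j}\E[F_{k,i}F_{k,j}]\Big)\ge\frac{1+(m-1)\alpha\psi(\rho)}3\sum_i(b^i)^2 .
\]
The prefactor is positive, because $|\psi(\rho)|\le|\rho|\le1/(m-1)$. The turnover is $U=\sum_i1/(2b^i)$, and H\"older's inequality gives $U^2\sum_i(b^i)^2\ge m^3/4$. Both inequalities are equalities for equal widths. Now \eqref{equi} follows from \eqref{scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bands}]
\emph{Step 1: The Guarantees.} Take $b^i=s|\beta^i|$. The turnover is $n/(2s)$, and by \eqref{cov} the tracking cost is
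\[
\frac{s^2}3\cdot\frac\gamma2\sum_{i,j}\Sigma^{ij}|\beta^i||\beta^j|\,\psi(\rho_{ij}).
\]
With $\rho_{ij}$ in place of $\psi(\rho_{ij})$, this would be $s^2q/3$. If it is at most $Ms^2q/3$, then \eqref{scale} gives $\Gb^3\ge12/(\pi M)$. Since $\Sigma$ is positive definite, a sufficient condition is $\psi[\cC]\preceq M\cC$, where $\psi$ is applied entrywise.

In (i), we can take $M=1$ term by term, because $\psi(\rho)$ lies between $0$ and $\rho$.

In (ii), Lemma~\ref{lem:chaos} gives $1-\psi(\rho)=\sum_kc_k(1-\rho^k)\le2(1-\rho)$ for all $\rho\in[-1,1]$. The matrices $\psi[\cC]$ and $\cC$ have the same eigenvectors, with eigenvalues $1\pm\psi(\rho_{12})$ and $1\pm\rho_{12}$. As $\psi$ is odd, we can take $M=2$.

In (iv), the Schur product theorem gives $\cC^{\circ k}\preceq\lambda_{\max}(\cC)\,I\circ\cC^{\circ(k-1)}=\lambda_{\max}(\cC)\,I\preceq\Theta\,\cC$ for the entrywise powers with $k\ge3$. So we can take $M=c_1+(1-c_1)\Theta$.

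\emph{Step 2: The Examples.} In Proposition~\ref{prop:equi}, every pair $\alpha\in(0,1)$, $\lambda\in[0,1]$ arises from some $w\in(0,1/m]$. As $\alpha\uparrow1$ with $\lambda$ fixed, $\Gb^3$ tends to
\[
\frac{12}\pi\cdot\frac{1+(m-1)\rho}{1+(m-1)\psi(\rho)},\qquad\rho=-\frac{1-\lambda}{m-1+\lambda},
\]
provided the denominator is positive. This is the case unless $m=2$ and $\lambda=0$, because $c_1<1$ implies $|\psi(\rho)|<|\rho|$ for $0<|\rho|<1$.

For $m=2$ and $\lambda\downarrow0$, the second factor tends to $1/\sum_kkc_k=1/2$. This shows that (ii) is sharp. For $m\ge3$ and $\lambda=0$, the numerator vanishes, which proves (iii). For $\lambda=1/\Theta$ and $m\to\infty$, the second factor tends to
\[
\frac\lambda{1-c_1(1-\lambda)}=\frac1{c_1+(1-c_1)\Theta}.
\]
This shows that (iv) is sharp.
\end{proof}

\end{document}
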